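\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hI}{\hat{\mathcal{I}}_L}

\title{A Short Convergence Proof for the Learning Problems of\\ Densely Connected Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a densely connected deep neural network, every layer receives the outputs of all earlier layers. Huang, Su, Tai and Wu modeled such networks by nonlinear integral equations and proved, by $\Gamma$-convergence, that the optimal values and, along subsequences, the minimizers of the regularized learning problems converge in the deep-layer limit. In this work, we give a shorter, self-contained proof of their theorem under the same assumptions. We write each finite network exactly as the limiting integral equation with step coefficients, so that one contraction estimate covers all the forward dynamics. We then pass between discrete and continuous parameters by cell averaging and by interpolation at cell midpoints, neither of which increases the regularizer. The convergence follows from a single chain of inequalities. For locally Lipschitz losses, the same chain bounds the error in the optimal value at depth $L$ by $O(L^{-1/3})$.
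\end{abstract}

\section{Introduction}\label{sec:1}

The way in which layers are connected is a basic choice in the design of deep neural networks (DNNs). A residual network (ResNet) \cite{he} adds a correction to the state of the previous layer, while a DenseNet \cite{densenet} lets each layer read all earlier states. Either pattern can be combined with local operations inside the layers, or with non-local ones such as self-attention \cite{vaswani,nonlocal}.

The dynamical system approach studies these architectures by treating the layer index as time. For ResNets it leads to ordinary differential equations \cite{e,haber}, and Thorpe and van Gennip \cite{thorpe} proved $\Gamma$-convergence of the corresponding learning problems. Lin and Wu \cite{lin} recently obtained results of this kind for networks unrolled from forward-backward splitting. For dense connections, Huang, Su, Tai and Wu \cite{hstw} introduced the dense non-local (DNL) framework, whose deep-layer limit is an integral equation of Volterra type. Their main theorem states that the discrete and continuous learning problems have minimizers, that the optimal values converge, and that the interpolated discrete minimizers converge uniformly, along subsequences, to continuous minimizers.

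The proof in \cite{hstw}, which is the only one we know, analyzes the discrete and continuous forward systems separately and compares them by a discrete Gronwall inequality. It then extends the objectives to a common space and verifies compactness and the two conditions of $\Gamma$-convergence. The liminf condition needs two lower semicontinuity lemmas for difference quotients. One is taken from \cite{thorpe}, and the other is a two-dimensional version proved by mollification.

In this work, we prove the same theorem without these steps. \emph{The main point is that parameters can be moved in both directions between the two learning problems with no increase in the regularizer and only a small change in the data loss.} Our contributions are the following.
\begin{itemize}
\item[(i)] We represent the network exactly by the continuous-time equation, using step kernels that vanish on the diagonal cells. One fixed-point estimate then gives well-posedness, continuity of both data losses, and the discretization error.
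\item[(ii)] We interpolate the discrete parameters at cell midpoints. Jensen's inequality then bounds the continuous regularizer by the discrete one, with constant $1$ at every depth. This replaces the compactness estimate for the interpolants and both lemmas on difference quotients. Together with cell averaging, it compares the optimal values directly and also gives a rate.
\end{itemize}

Several ingredients come from earlier work. Belbas \cite[Theorem 4.1]{belbas} compared discrete and continuous Volterra control problems through sampling and linear interpolation, for controls with a prescribed Lipschitz constant. Our final chain of inequalities has the same form as his. Wang and Lucier \cite{wang} used a two-sided comparison of discrete and continuous energies for total variation smoothing. Reading a finite system as an integral equation with a step kernel is familiar from dynamics on graph limits \cite{medvedev}, and the weighted norm in our contraction argument is due to Bielecki \cite{bielecki}. Cell averages are used in \cite{hstw,lin}. The averaging inequality for the two-index parameters and the $L^{-1/3}$ oscillation bounds already occur in \cite{hstw}, and we reprove them. Apart from textbook measure theory and functional analysis, the only result we quote is Morrey's embedding.

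Section~\ref{sec:2} recalls the DNL framework, and Section~\ref{sec:3} describes its deep-layer limit and states the theorem. The proof is given in Section~\ref{sec:4}, followed by concluding comments in Section~\ref{sec:5}. Appendix~\ref{app} records the standard facts on Sobolev spaces that we use.

\section{The dense non-local (DNL) framework and its learning problem}\label{sec:2}

The setting of this section and the next is that of \cite{hstw}, in lighter notation. We write $|\cdot|$ for both the Euclidean norm of a vector and the spectral norm of a matrix. For a layer number $L\ge1$, let $\tau=1/L$ and $t_l=l\tau$.

For an input $d\in\R^n$, the states $x^l=x^l(d;\Theta_L)$, $0\le l\le L$, of the network are
\begin{equation}\label{eq:net}
x^l=V^l\phi\Big(U^l\cA(T^l;d)+a^l+\tau\sum_{k=0}^{l-1}\big[W^{l,k+1}\cA(T^l;x^k)+c^{l,k+1}\big]\Big)+b^l,
\end{equation}
where the sum is empty for $l=0$. Here $\phi$ is the activation function, $T^l=(T_1^l,T_2^l,T_3^l)$, and $\cA:(\R^{n\times n})^3\times\R^n\to\R^n$ is the feature transformation. Examples are $\cA(T;z)=T_3z$, which gives a DenseNet, and self-attention. We use only assumption $(A_2)$ below, so the particular form of $\cA$ plays no role.

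The parameter $\Theta_L$ has nine components. The seven \emph{one-index} components $T_1,T_2,T_3,U,a,V,b$ are indexed by $0\le l\le L$, and the \emph{two-index} components $W,c$ by $1\le k\le l\le L$. The entries of $a,b,c$ lie in $\R^n$, and all others in $\R^{n\times n}$. The finite-dimensional space of these parameters is denoted by $\Omega_L$.

\begin{definition}\label{def:flip}
The \emph{flip} of a two-index component $\xi$ is its extension to $\{0,\dots,L\}^2$ determined by
\[
\xi^{k,l}=\xi^{l,k},\qquad \xi^{l,k}=\xi^{\max\{l,1\},\max\{k,1\}}.
\]
We always identify $\xi$ with its flip.
\end{definition}

Let $\delta\xi^l=(\xi^l-\xi^{l-1})/\tau$, and let $\delta_1,\delta_2$ be the same difference quotient in the first and second of two indices. The regularizer $\cR_L(\Theta_L)$ is the sum, over the nine components $\xi$, of
\begin{equation}\label{eq:RL}
\tau\sum_{l=1}^L\big(|\xi^l|^2+|\delta\xi^l|^2\big)
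\qquad\text{or}\qquad
\tau^2\sum_{l,k=1}^L\big(|\xi^{l,k}|^3+|\delta_1\xi^{l,k}|^3+|\delta_2\xi^{l,k}|^3\big),
\end{equation}
according to the number of indices. Given training data $\{(d_m,g_m)\}_{m=1}^M$ and a loss $\ell:\R^n\times\R^n\to[0,\infty)$, the learning problem is
\[
(\mathcal P_L):\qquad
\inf_{\Theta_L\in\Omega_L}\Big\{\fL_L(\Theta_L)=\frac1M\sum_{m=1}^M\ell\big(x^L(d_m;\Theta_L),g_m\big)+\cR_L(\Theta_L)\Big\}.
\]

\section{Deep-layer limit of the DNL framework: continuous-time problem and main result}\label{sec:3}

\subsection{The continuous-time learning problem}

A continuous-time parameter $\bT$ consists of seven \emph{curves} $\mathbf T_1,\mathbf T_2,\mathbf T_3,\mathbf U,\mathbf a,\mathbf V,\mathbf b$ on $[0,1]$ and two \emph{kernels} $\mathbf W,\mathbf c$ on $[0,1]^2$. The state $\bx(t)=\bx(t;d;\bT)$ solves, for every $t\in[0,1]$,
\begin{equation}\label{eq:int}
\bx(t)=\mathbf V(t)\phi\Big(\mathbf U(t)\cA(\mathbf T(t);d)+\mathbf a(t)
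+\int_0^t\big[\mathbf W(t,s)\cA(\mathbf T(t);\bx(s))+\mathbf c(t,s)\big]\,ds\Big)+\mathbf b(t).
\end{equation}

Let $\mathcal C_{\bT}$ be the space of parameters whose curves are continuous and whose kernels $f$ are essentially bounded with $f(t,s)=f(s,t)$. Its norm is the largest of the $L^\infty$ norms of the components. Let $\Omega\subset\mathcal C_{\bT}$ consist of the parameters with curves in $H^1((0,1))$ and kernels in $W^{1,3}((0,1)^2)$. These functions have continuous representatives (Appendix~\ref{app}), which we always use, in particular in \eqref{eq:int}. For $\bT\in\Omega$, the regularizer $\cR(\bT)$ is the sum, over the nine components $f$, of
\begin{equation}\label{eq:R}
\int_0^1\big(|f|^2+|f'|^2\big)\,dt
\qquad\text{or}\qquad
\int_0^1\!\!\int_0^1\big(|f|^3+|\partial_tf|^3+|\partial_sf|^3\big)\,dt\,ds,
\end{equation}
for curves and kernels respectively. The learning problem is
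\[
(\mathcal P):\qquad
\inf_{\bT\in\Omega}\big\{\fL(\bT)=\cD(\bT)+\cR(\bT)\big\},
\qquad
\cD(\bT)=\frac1M\sum_{m=1}^M\ell\big(\bx(1;d_m;\bT),g_m\big).
\]

\subsection{Main convergence result}

\begin{definition}
For $\Theta_L\in\Omega_L$, the extension $\hI\Theta_L\in\Omega$ is defined componentwise. A one-index component becomes the piecewise linear curve with value $\xi^l$ at $t_l$. A two-index component becomes the piecewise bilinear kernel with value $\xi^{l,k}$ at $(t_l,t_k)$. Here $0\le l,k\le L$.
\end{definition}

The assumptions are those of \cite{hstw}.
\begin{itemize}
\item[$(A_1)$] The function $\phi:\R\to\R$, applied entrywise, is increasing and $L_\phi$-Lipschitz, and $\phi(0)=0$.
\item[$(A_2)$] There are continuous nonnegative functions $\mathcal G_{\cA}$ and $\mathcal L_{\cA}$ such that, for all $T,T',z,z'$,
\[
|\cA(T;z)|\le\mathcal G_{\cA}(T)|z|,\qquad
|\cA(T;z)-\cA(T';z')|\le\mathcal L_{\cA}(T,z,z')\Big(\sum_{i=1}^3|T_i-T_i'|+|z-z'|\Big).
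\]
\item[$(A_3)$] The function $\ell(\cdot,g)$ is continuous for every $g$.
\end{itemize}

\begin{theorem}[Convergence of the learning problems; {\cite[Theorem 1]{hstw}}]\label{thm:main}
Assume $(A_1)$--$(A_3)$. Then $(\mathcal P)$ and every $(\mathcal P_L)$ have minimizers, and
\[
\mu_L:=\min_{\Omega_L}\fL_L\longrightarrow\mu:=\min_{\Omega}\fL\qquad\text{as }L\to\infty.
\]
For any choice of minimizers $\Theta_L^*$ of $(\mathcal P_L)$, the sequence $\{\hI\Theta_L^*\}_L$ is relatively compact in $\mathcal C_{\bT}$, and each of its limit points belongs to $\Omega$ and minimizes $(\mathcal P)$.
\end{theorem}

\begin{remark}\label{rem:rate}
If every $\ell(\cdot,g_m)$ is locally Lipschitz, our proof also gives $|\mu_L-\mu|\le CL^{-1/3}$ with $C$ independent of $L$. In \cite{hstw}, this rate is obtained for the states of networks sampled from a fixed parameter, and no rate is stated for the optimal values. We do not claim that the exponent is sharp.
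\end{remark}

\section{Proof details}\label{sec:4}

We assume $(A_1)$--$(A_3)$ throughout. We treat first the forward dynamics, then the regularizers, and finally the learning problems.

Let $\cB$ be the space of parameters whose components are everywhere defined bounded Borel functions, with no symmetry required. Let $\|\bT\|$ be the largest supremum norm of a component. On $\Omega\subset\cB$, this is the norm of $\mathcal C_{\bT}$. Define the seminorm $[\bT]$ in the same way, except that each kernel $f$ is measured by $\sup_t\int_0^t|f(t,s)|\,ds$. Thus $[\bT]\le\|\bT\|$.

\begin{proposition}[Well-posedness and stability]\label{prop:stab}
For $\bT\in\cB$ and $d\in\R^n$, equation \eqref{eq:int} has a unique bounded Borel solution, which is continuous if $\bT$ is. For each $r>0$ there is $C=C(r,d)$ such that, whenever $\|\bT\|,\|\bT'\|\le r$ and $t\in[0,1]$,
\[
|\bx(t;d;\bT)|\le C,\qquad|\bx(t;d;\bT)-\bx(t;d;\bT')|\le C\,[\bT-\bT'].
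\]
\end{proposition}

\begin{proof}
Write the right-hand side of \eqref{eq:int} as $F_{\bT}\bx=\mathbf V\phi(\mathbf z)+\mathbf b$. By $(A_2)$, $\cA$ is Lipschitz on bounded sets. In particular, by Fubini's theorem, $F_{\bT}$ preserves bounded Borel functions.

Let $G$ bound $\mathcal G_{\cA}$ on $\{\max_i|T_i|\le r\}$. Then $|\mathbf z(t)|\le rG|d|+2r+rG\int_0^t|\bx|$. Since $|\phi(\mathbf z)|\le L_\phi|\mathbf z|$, there is $B_0=B_0(r,d)>0$ such that, for every $B\ge B_0$,
\[
|F_{\bT}\bx(t)|\le B+B\int_0^t|\bx(s)|\,ds.
\]
Hence $F_{\bT}$ maps the set $X_B=\{\bx\text{ Borel}:|\bx(t)|\le Be^{Bt}\text{ for all }t\}$ into itself.

Let $\bx,\bx'\in X_B$, and let $\mathbf z'$ correspond to $(\bT',\bx')$. All factors in \eqref{eq:int}, and all arguments of $\cA$, are now bounded in terms of $r,d,B$. Splitting each product as $PQ-P'Q'=(P-P')Q+P'(Q-Q')$ gives, with $C_1=C_1(r,d,B)$,
\begin{align*}
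|\mathbf z-\mathbf z'|(t)&\le C_1[\bT-\bT']+C_1\int_0^t\big(|\mathbf W-\mathbf W'|(t,s)+|\mathbf c-\mathbf c'|(t,s)+|\bx-\bx'|(s)\big)\,ds,\\
|F_{\bT}\bx-F_{\bT'}\bx'|&\le L_\phi|\mathbf z|\,|\mathbf V-\mathbf V'|+rL_\phi|\mathbf z-\mathbf z'|+|\mathbf b-\mathbf b'|.
\end{align*}
Therefore, for some $\Lambda=\Lambda(r,d,B)>0$,
\[
|F_{\bT}\bx-F_{\bT'}\bx'|(t)\le\Lambda[\bT-\bT']+\Lambda\int_0^t|\bx-\bx'|(s)\,ds.
\]
The norm $N(\bx)=\sup_te^{-2\Lambda t}|\bx(t)|$ is equivalent to the supremum norm, so $X_B$ is complete for it. Since $\Lambda\int_0^te^{2\Lambda s}ds\le\frac12e^{2\Lambda t}$, we obtain
\begin{equation}\label{eq:contr}
N(F_{\bT}\bx-F_{\bT'}\bx')\le\Lambda[\bT-\bT']+\tfrac12N(\bx-\bx').
\end{equation}

Taking $\bT'=\bT$ shows that $F_{\bT}$ is a contraction, so it has exactly one fixed point in $X_B$. Any two bounded solutions lie in a common $X_B$ and thus coincide. If $\bT$ is continuous, so are the iterates $F_{\bT}^j0$ and their uniform limit. Finally, take $B=B_0$ and apply \eqref{eq:contr} to the two fixed points to get $N(\bx-\bx')\le2\Lambda[\bT-\bT']$.
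\end{proof}

The data loss $\cD$ is therefore defined on all of $\cB$. Each $\ell(\cdot,g_m)$ is uniformly continuous on bounded sets. Hence, for every $r$, there is a nondecreasing function $\omega_r$ with $\omega_r(u)\to0$ as $u\to0$ such that
\begin{equation}\label{eq:mod}
|\cD(\bT)-\cD(\bT')|\le\omega_r([\bT-\bT'])\qquad\text{if }\|\bT\|,\|\bT'\|\le r.
\end{equation}
For locally Lipschitz losses, $\omega_r$ can be taken linear.

We next show that \eqref{eq:mod} also covers finite networks. Define a linear map $S_L:\Omega_L\to\cB$ componentwise: with $l=\lfloor Lt\rfloor$ and $k=\lfloor Ls\rfloor$, put
\[
(S_L\xi)(t)=\xi^l,\qquad
(S_L\xi)(t,s)=\begin{cases}\xi^{l,k+1},&k<l,\\0,&k\ge l.\end{cases}
\]
We measure the distance between $\Theta_L\in\Omega_L$ and $\bT\in\Omega$ by
\[
\rho(\Theta_L,\bT)=\max_{(\xi,f)}\ \sup\big\{|\xi^\alpha-f(y)|:\ \alpha\in\{0,\dots,L\}^q,\ y\in[0,1]^q,\ |y-\tau\alpha|_\infty\le\tau\big\}.
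\]
Here $(\xi,f)$ runs over the nine pairs of corresponding components, and $q\in\{1,2\}$ is the number of indices.

\begin{lemma}[Exact representation of the network]\label{lem:step}
For $\Theta_L\in\Omega_L$, we have
\begin{equation}\label{eq:exact}
\fL_L(\Theta_L)=\cD(S_L\Theta_L)+\cR_L(\Theta_L).
\end{equation}
Moreover, for $\bT\in\Omega$ and $\rho=\rho(\Theta_L,\bT)$,
\begin{equation}\label{eq:rho}
\|S_L\Theta_L\|\le\|\bT\|+\rho,\qquad
[S_L\Theta_L-\bT]\le\rho+\tau\|\bT\|,\qquad
\|\hI\Theta_L-\bT\|\le\rho.
\end{equation}
\end{lemma}

\begin{proof}
Insert the parameter $S_L\Theta_L$ and the function $\bx(t)=x^{\lfloor Lt\rfloor}$ into \eqref{eq:int}, and let $l=\lfloor Lt\rfloor$. The integrand vanishes for $s\ge t_l$, and equals $W^{l,k+1}\cA(T^l;x^k)+c^{l,k+1}$ on $[t_k,t_{k+1})$ for $k<l$. Thus \eqref{eq:int} reduces to \eqref{eq:net}. By uniqueness, $\bx(1;d;S_L\Theta_L)=x^L(d;\Theta_L)$, which proves \eqref{eq:exact}.

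By the definition of $\rho$, the components of $S_L\Theta_L$ are within $\rho$ of those of $\bT$, except for the kernels at points with $s\ge t_l$. There the kernels of $S_L\Theta_L$ vanish, and $t-t_l<\tau$. This gives the first two bounds in \eqref{eq:rho}. The third holds because $(\hI\xi)(y)$ is a convex combination of entries $\xi^\alpha$ with $|y-\tau\alpha|_\infty\le\tau$.
\end{proof}

We now introduce the two maps that carry parameters between the learning problems.

\begin{definition}
The maps $E_L:\Omega_L\to\Omega$ and $P_L:\Omega\to\Omega_L$ act componentwise as follows.
\begin{itemize}
\item[(i)] For one index, $E_L\xi$ takes the value $\xi^l$ at the midpoint $(l-\frac12)\tau$, $1\le l\le L$. It is linear between consecutive midpoints and constant on $[0,\frac\tau2]$ and on $[1-\frac\tau2,1]$. Thus $E_L\xi=\sum_{l=1}^Lh_l\xi^l$, where the basis functions satisfy
\begin{equation}\label{eq:h}
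h_l\ge0,\qquad\sum_{l=1}^Lh_l=1,\qquad\int_0^1h_l=\tau\quad(1\le l\le L).
\end{equation}
For two indices, $(E_L\xi)(t,s)=\sum_{l,k=1}^Lh_l(t)h_k(s)\xi^{l,k}$.
\item[(ii)] Let $J_l=[t_{l-1},t_l]$ for $1\le l\le L$, and let $J_0=J_1$. For $0\le l,k\le L$, $(P_Lf)^l$ is the average of a curve $f$ over $J_l$, and $(P_Lf)^{l,k}$ is the average of a kernel $f$ over $J_l\times J_k$.
\end{itemize}
\end{definition}

Both maps preserve symmetry, $E_L\xi$ is Lipschitz, and the choice $J_0=J_1$ matches Definition~\ref{def:flip}. Hence the maps take values in the stated spaces. We use midpoints to obtain the last identity in \eqref{eq:h}, which gives every row the weight $\tau$ that it has in \eqref{eq:RL}. For $L\ge2$, the extension $\hI$ gives row $1$ of a flipped array the weight $3\tau/2$.

\begin{lemma}[Comparison of the regularizers]\label{lem:jensen}
For all $\Theta_L\in\Omega_L$ and $\bT\in\Omega$,
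\[
\cR(E_L\Theta_L)\le\cR_L(\Theta_L),\qquad\cR_L(P_L\bT)\le\cR(\bT).
\]
\end{lemma}

\begin{proof}
We start with one variable. For $p\in\{2,3\}$, a sequence $\xi$ and $f\in W^{1,p}((0,1))$, we claim that
\begin{align}
\int_0^1|E_L\xi|^p&\le\tau\sum_{l=1}^L|\xi^l|^p,&
\int_0^1|(E_L\xi)'|^p&\le\tau\sum_{l=1}^L|\delta\xi^l|^p,\label{eq:E}\\
\tau\sum_{l=1}^L|(P_Lf)^l|^p&\le\int_0^1|f|^p,&
\tau\sum_{l=1}^L|\delta(P_Lf)^l|^p&\le\int_0^1|f'|^p.\label{eq:P}
\end{align}
The two inequalities on the left follow from Jensen's inequality and \eqref{eq:h}. The derivative $(E_L\xi)'$ equals $\delta\xi^l$ on an interval of length $\tau$ for each $2\le l\le L$, and vanishes elsewhere. This completes \eqref{eq:E}. For the last inequality, $\delta(P_Lf)^1=0$, while for $2\le l\le L$,
\[
\delta(P_Lf)^l=\frac1{\tau^2}\int_{J_l}\int_{t-\tau}^tf'(u)\,du\,dt=\frac1\tau\int_0^1\lambda_lf',
\qquad\lambda_l(u)=\max\Big\{0,1-\frac{|u-t_{l-1}|}{\tau}\Big\}.
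\]
Since $\int_0^1\lambda_l=\tau$, Jensen's inequality gives $\tau|\delta(P_Lf)^l|^p\le\int_0^1\lambda_l|f'|^p$. Summing and using $\sum_l\lambda_l\le1$ completes \eqref{eq:P}. The case $p=2$ proves the lemma for the one-index components.

For the two-index components, take $p=3$ and treat one variable at a time. Let $j\in\{0,1\}$. Using the left inequality of \eqref{eq:E} in $s$, and then \eqref{eq:E} in $t$ for each column $\xi^{\cdot,k}$, we get
\[
\int_0^1\!\!\int_0^1|\partial_t^jE_L\xi|^3
\le\tau\sum_{k=1}^L\int_0^1|(E_L\xi^{\cdot,k})^{(j)}|^3
\le\tau^2\sum_{l,k=1}^L|\delta_1^j\xi^{l,k}|^3.
\]
For a kernel $f$, the function $f_k=\tau^{-1}\int_{J_k}f(\cdot,s)\,ds$ lies in $W^{1,3}((0,1))$, with $f_k'=\tau^{-1}\int_{J_k}\partial_tf(\cdot,s)\,ds$ and $(P_Lf_k)^l=(P_Lf)^{l,k}$. Using \eqref{eq:P} for each $f_k$, and then Jensen's inequality in $s$, we get
\[
\tau^2\sum_{l,k=1}^L|\delta_1^j(P_Lf)^{l,k}|^3
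\le\tau\sum_{k=1}^L\int_0^1|f_k^{(j)}|^3
\le\int_0^1\!\!\int_0^1|\partial_t^jf|^3.
\]
Exchanging the variables gives the terms with $\partial_s$ and $\delta_2$. Adding all terms proves the lemma.
\end{proof}

The next lemma shows that both maps change the parameters only slightly. For $K\ge0$, we write $\Omega^K=\{\bT\in\Omega:\cR(\bT)\le K\}$.

\begin{lemma}[Approximation error]\label{lem:close}
For every $K\ge0$ there is $C_K$, independent of $L$, such that
\[
\rho(\Theta_L,E_L\Theta_L)\le C_K\tau^{1/3}\ \text{ if }\cR_L(\Theta_L)\le K,\qquad
\rho(P_L\bT,\bT)\le C_K\tau^{1/3}\ \text{ if }\bT\in\Omega^K.
\]
\end{lemma}

\begin{proof}
Fix a component, an index $\alpha$ and a point $y$ with $|y-\tau\alpha|_\infty\le\tau$.

If $\cR_L(\Theta_L)\le K$, then by \eqref{eq:RL} neighboring entries differ by at most $(K\tau)^{1/2}$ for one index, and by at most $(K\tau)^{1/3}$ for two. This includes row and column $0$, which copy row and column $1$. Both bounds are at most $(1+K)\tau^{1/3}$. Since $h_l(t)=0$ for $|t-(l-\frac12)\tau|\ge\tau$, the value $(E_L\xi)(y)$ is a convex combination of entries $\xi^\beta$ with $|\beta-\alpha|_\infty\le2$. Hence $|\xi^\alpha-(E_L\xi)(y)|\le4(1+K)\tau^{1/3}$.

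For the second bound, $(P_Lf)^\alpha$ is an average of $f$ over a cell with vertex $\tau\alpha$, and so over points $y'$ with $|y'-y|_\infty\le2\tau$. The bound follows from Morrey's inequality \eqref{eq:morrey}.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Existence.} The zero parameter has zero output in both systems, so
\[
\fL_L(0)=\fL(0)=K:=\frac1M\sum_{m=1}^M\ell(0,g_m).
\]
Since $\ell\ge0$, a parameter whose regularizer exceeds $K$ has a larger objective than $0$. We may therefore restrict $(\mathcal P_L)$ to $\{\cR_L\le K\}$ and $(\mathcal P)$ to $\Omega^K$. The first set is closed and bounded in $\Omega_L$ (the entry $\xi^0$ is controlled by $\xi^1$ and $\delta\xi^1$), and $\fL_L$ is continuous by \eqref{eq:mod} and \eqref{eq:exact}. The second set is compact and $\fL$ is lower semicontinuous on it, by Lemma~\ref{lem:compact} and \eqref{eq:mod}. Hence both problems have minimizers, and all minimizers lie in these sets.

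\emph{Optimal values.} Let $\Theta_L^*$ and $\bT^*$ be any minimizers. By Lemma~\ref{lem:jensen}, $E_L\Theta_L^*\in\Omega^K$. By \eqref{eq:morrey} and Lemma~\ref{lem:close}, there is $C$ independent of $L$ such that each of the two pairs
\[
(\Theta_L,\bT)=(\Theta_L^*,E_L\Theta_L^*),\qquad(\Theta_L,\bT)=(P_L\bT^*,\bT^*)
\]
satisfies $\|\bT\|\le C$ and $\rho(\Theta_L,\bT)\le C\tau^{1/3}$. For both pairs, \eqref{eq:mod} and \eqref{eq:rho} give
\[
|\cD(S_L\Theta_L)-\cD(\bT)|\le\varepsilon_L:=\omega_{2C}(2C\tau^{1/3}),
\]
and $\varepsilon_L\to0$. Combining this with \eqref{eq:exact} and Lemma~\ref{lem:jensen}, we obtain
\begin{equation}\label{eq:chain}
\mu\ \le\ \fL(E_L\Theta_L^*)\ \le\ \mu_L+\varepsilon_L\ \le\ \fL_L(P_L\bT^*)+\varepsilon_L\ \le\ \mu+2\varepsilon_L.
\end{equation}
Thus $|\mu_L-\mu|\le\varepsilon_L\to0$. When $\omega_{2C}$ is linear, this is the rate in Remark~\ref{rem:rate}.

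\emph{Minimizers.} By \eqref{eq:chain}, $\{E_L\Theta_L^*\}_L$ is a minimizing sequence for $(\mathcal P)$ in the compact set $\Omega^K$. It is therefore relatively compact, and by lower semicontinuity all its limit points are minimizers of $(\mathcal P)$. The last bound in \eqref{eq:rho} gives $\|\hI\Theta_L^*-E_L\Theta_L^*\|\le C\tau^{1/3}\to0$. Hence $\{\hI\Theta_L^*\}_L$ is also relatively compact in $\mathcal C_{\bT}$ and has the same limit points.
\end{proof}

\section{Conclusion}\label{sec:5}

We have reproved the deep-layer limit theorem of \cite{hstw} for densely connected DNNs, with its original assumptions, regularizers and topology. The two learning problems share one data loss, because the network is an instance of the integral equation. Their regularizers are compared by Jensen's inequality at every finite depth. The resulting estimate \eqref{eq:chain} yields the convergence of both the optimal values and the minimizers. It would be interesting to determine the best rate for the optimal values, and to find conditions under which the minimizers also converge at a rate.

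\appendix
\section{Sobolev embedding and compactness}\label{app}

Morrey's embedding \cite[Theorem 4.12, Part II]{adams} states that $W^{1,p}((0,1)^q)$ embeds continuously into $C^{0,\gamma}([0,1]^q)$ for $q<p<\infty$ and $0<\gamma\le1-q/p$. We apply it entrywise with $\gamma=1/3$ and $(q,p)=(1,2)$ or $(2,3)$. It gives a constant $H_K$ such that every component $f$ of every $\bT\in\Omega^K$ satisfies
\begin{equation}\label{eq:morrey}
|f(y)|\le H_K,\qquad|f(y)-f(y')|\le H_K|y-y'|_\infty^{1/3}\qquad(y,y'\in[0,1]^q).
\end{equation}

\begin{lemma}\label{lem:compact}
Every $\Omega^K$ is compact in $\mathcal C_{\bT}$. In particular, $\cR$ is lower semicontinuous on $\Omega$ for uniform convergence.
\end{lemma}

\begin{proof}
By \eqref{eq:morrey} and the Arzel\`a--Ascoli theorem, any sequence in $\Omega^K$ has a subsequence converging uniformly to some $\bT$, whose kernels are again symmetric. By reflexivity, a further subsequence converges weakly in the product of the spaces $H^1$ and $W^{1,3}$, necessarily to $\bT$. On that product, $\cR$ is convex and continuous, hence weakly lower semicontinuous. Thus $\bT\in\Omega^K$. The second assertion holds because all sublevel sets of $\cR$ are closed.
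\end{proof}

\end{document}
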